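\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Win}{\mathtt{WIN}}
\newcommand{\Lose}{\mathtt{LOSE}}

\title{Stone Age MIS in Lexicographic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emek, Smula, and Wattenhofer proved that identical randomized finite state
machines, started in a common state and communicating asynchronously, can
compute a maximal independent set of any $n$-node graph in time
$O(\log^2 n)$, in expectation and with high probability.
We give a short, self-contained proof of this theorem in the original model.
Each node walks randomly through the pairs of non-negative integers in
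increasing lexicographic order, and waits whenever a neighbor is behind it.
The order keeps neighbors close enough for their positions to be stored modulo
$3$.
It also turns the run-time bound into a count of positions, because the
smallest occupied position is vacated in every round.
Asynchrony and single-letter queries are handled together, by one pass through
the alphabet per round.
\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================
Breaking symmetry is among the first tasks that a network has to perform, and
computing a \emph{maximal independent set (MIS)} is the standard example.
For nodes with enough memory there is a familiar solution
\cite{ABI86,Luby86}: every node draws a random rank, the local maxima join the
set and are removed along with their neighbors, and the rest of the network
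tries again.
This procedure stores ranks and keeps track of attempts, and both grow with the
network.
It is not obvious that devices of a fixed size can imitate it.

\paragraph{Networked Finite State Machines.}
Emek, Smula, and Wattenhofer~\cite{ESW12} showed that they can.
In their \emph{networked finite state machines (nFSM)} model, also known as the
stone age model, all nodes of all graphs run one fixed randomized automaton.
A node broadcasts letters from a fixed alphabet, and in each step it may ask
about just one letter among those last received from its neighbors.
An adversary chooses the timing, and a letter may be overwritten before it is
read.
The main theorem of \cite{ESW12} states that an MIS can be computed under these
conditions with run-time $O(\log^2 n)$.

\paragraph{Results.}
We reprove this theorem at full strength (Theorem~\ref{thm:main}).
The graph is arbitrary, the environment is asynchronous, each query concerns a
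single letter, the output is always correct, and the time bound holds in
expectation and with high probability.
As in \cite{ESW12}, the graph is static and all nodes begin in the same state.
The proof invokes no outside result.
(The results of \cite{ESW12} on tree coloring and on linear bounded automata
are not treated here.)

The main simplification is in how neighbors keep their competitions aligned.
The original protocol uses two nested cycles of states with a table of which
states delay which.
Its analysis needs a ten-case invariant on the relative progress of two
neighbors, followed by a recurrence for the times at which sets of nodes reach
each stage.
We place the nodes on a totally ordered set and use one waiting rule.
The invariant then says that no active neighbor of a node is behind that node's
previous position (Lemma~\ref{lem:finite}), and the recurrence is replaced by
the fact that the smallest position always increases
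(Observation~\ref{obs:rules}).

Two other parts shrink as well.
The original proof reaches the asynchronous model through two transformations,
one of which counts letters, counts again, and restarts if the counts disagree.
We use one transformation with no recounting (Section~\ref{sec:sync}).
Also, a known edge counting argument takes the place of the ``good nodes''
lemma that \cite{ESW12} imports from \cite{ABI86}.
The price is small: our synchronous automaton has eleven states instead of
seven, and our transformation only tests for the presence of letters, which is
all that the MIS protocol requires.

\paragraph{Related Work.}
The closest work is \cite{ESW12} itself.
From it we keep the idea of revealing a geometric rank one coin at a time,
paced by a counter modulo $3$, and the plan of designing a synchronous protocol
first.
Emek and Uitto~\cite{EU17} adapt that protocol to synchronous dynamic networks
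while retaining its delaying states, and our winning rule resembles theirs.
We know of no later proof of the theorem that departs from this design.
The principle that the holder of the smallest label can always proceed is
classical; it appears in the bakery algorithm \cite{Lamport74} and in
conservative distributed simulation \cite{CM79}.

The edge counting argument is due to M\'etivier et al.~\cite{MRSZ11}.
Irani and Luby~\cite{IL25} apply it to geometric ranks, as we do, in a model
whose agents may emit unboundedly many signals at once.
Synchronizing automata by means of a previous state, a current state, and a
clock modulo $3$ goes back to Nakamura~\cite{Nakamura74} and is a form of
Awerbuch's $\alpha$-synchronizer \cite{Awerbuch85}; see also \cite{ESW12,ER20}.
Our only addition to it is the observation that one scan, in clock order,
suffices under single-letter queries.

Self-stabilizing MIS algorithms for weak devices are known in other settings.
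That of Emek and Keren~\cite{EK21} assumes a bound on the diameter.
Giakkoupis and Ziccardi~\cite{GZ23} prove polylogarithmic bounds for a
two-state process on certain graph families.
Brinker, Emek, and Louidor~\cite{BEL26} show that this process can take
polynomial time from some initial configurations, and they obtain an
$O(\log^2 n)$ bound in a model that has an automaton on every half-edge.

%======================================================================
\section{Model}
\label{sec:model}
%======================================================================
We recall the model of \cite{ESW12}.
It lets a node count the occurrences of a letter up to a constant $b$, and we
only need the weakest case, $b = 1$.
The network is a finite undirected graph $G = (V, E)$ with $n$ nodes, and
$N(v)$ denotes the set of neighbors of $v$.
A \emph{protocol} consists of a finite state set with an initial state and some
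output states, a finite alphabet $\Sigma$ with an initial letter $\sigma_0$, a
\emph{query letter} for each state, and a transition function.
None of these depends on $G$.

\paragraph{Communication.}
For every $u \in N(v)$, node $v$ has a \emph{port} that holds the latest letter
delivered from $u$, or $\sigma_0$ if there has been none.
A transmitted letter is addressed to all neighbors of its sender.

\paragraph{Execution.}
Every node begins in the initial state and keeps taking \emph{steps} forever.
At the end of a step, it learns whether the query letter of its state is
present in at least one of its ports.
The transition function maps the state and this bit to a set of options, of
which the node picks one uniformly at random.
An option specifies the next state and at most one letter to transmit.

\paragraph{Asynchrony.}
An \emph{adversarial policy}, fixed independently of the random choices,
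assigns a finite length to each step and a finite delay to each delivery.
Letters from a given sender reach a given neighbor in the order of their
transmission.
There are no buffers, so each letter erases its predecessor in the port.

\paragraph{Correctness and Run-Time Measures.}
An \emph{output configuration} is one in which all nodes are in output states.
A protocol is \emph{correct} if, for every graph and policy, it reaches an
output configuration with probability $1$ and every output configuration that
it can reach is a valid solution.
The \emph{run-time} is the time until the first output configuration, where the
time unit is the longest step or delay that occurs before then.

%======================================================================
\section{A Convenient Transformation}
\label{sec:sync}
%======================================================================
It is easier to design protocols for nodes that move in lockstep and see which
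states occur around them.
A \emph{synchronous automaton} has a finite state set $Q$, an initial state
$q_0$, some output states that are never left, and a map $\delta$ from
$Q \times 2^Q$ to the non-empty subsets of $Q$.
Node $v$ starts in $q_v(0) = q_0$.
In \emph{round} $t = 0, 1, \dots$ it draws $q_v(t+1)$ uniformly from
\[
\delta\bigl(q_v(t), S_v(t)\bigr), \qquad \text{where }
S_v(t) = \{ q_u(t) \mid u \in N(v) \} .
\]

\begin{theorem} \label{thm:sync}
Every synchronous automaton can be simulated by an nFSM protocol.
If the automaton reaches an output configuration after $T$ rounds, then with
the same random choices, and under any policy, the protocol produces the same
output with run-time at most $(3|Q|^2 + 1)\, T$.
\end{theorem}

The rest of this section proves the theorem.

\paragraph{The Simulating Protocol.}
Let $\Sigma = Q \times Q \times \Z_3$, and call the last coordinate of a letter
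its \emph{trit}.
The $t$-th letter transmitted by $v$ is
\[
M_v(t) = \bigl(q_v(t-1),\ q_v(t),\ t \bmod 3\bigr) .
\]
We regard $M_v(0) = \sigma_0 = (q_0, q_0, 0)$ as transmitted and delivered at
time $0$.
After transmitting $M_v(t)$, node $v$ sets $S = \emptyset$ and performs
\emph{pass} $t$, which goes through $\Sigma$ in three blocks, one query per
step.
\begin{enumerate} \itemsep0pt
\item For each letter with trit $t - 1$, repeat the query until the letter is
absent.
\item For each letter with trit $t$, if it is present, add its second
coordinate to $S$.
\item For each letter with trit $t + 1$, if it is present, add its first
coordinate to $S$.
\end{enumerate}
In the last step of the pass, $v$ also draws $q_v(t+1)$ from
$\delta(q_v(t), S)$ and transmits $M_v(t+1)$.
The node stores only $q_v(t)$, $t \bmod 3$, $S$, and the current query letter,
so this is an nFSM protocol.
Its output is that of $q_v(t)$, whenever $q_v(t)$ is an output state.

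Say that the port of $v$ for $u$ has \emph{index} $s$ if the latest
transmission delivered to it is $M_u(s)$.
Indices never decrease.

\begin{lemma} \label{lem:ports}
During pass $t$ of $v$, all ports of $v$ have index at most $t + 1$.
Once block~1 of this pass is complete, they all have index at least $t$.
\end{lemma}
\begin{proof}
We prove the second claim by induction on $t$, the case $t = 0$ being trivial.
When pass $t$ begins, all indices are at least $t - 1$.
A port that still has index $t - 1$ at the end of block~1 has held the same
letter of trit $t - 1$ throughout the block, so $v$ could not have got past
that letter.
For the first claim, a neighbor $u$ transmits $M_u(t+2)$ only after completing
block~1 of pass $t + 1$.
By the second claim, this requires $v$ to have transmitted $M_v(t+1)$.
\end{proof}

Thus, during blocks 2 and 3, the port for $u$ holds $M_u(t)$ or $M_u(t+1)$, and
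the only state that it can contribute to $S$ is $q_u(t)$.
It does contribute it: if the port does not hold $M_u(t)$ when that letter is
queried in block~2, then it holds $M_u(t+1)$ throughout block~3.
Hence every pass ends with $S = S_v(t)$, and by induction on $t$, the simulated
states are those of the synchronous execution.

\paragraph{Accounting.}
Suppose that $v$ is in pass $t$ and that $M_u(t)$ has arrived from every
$u \in N(v)$.
By Lemma~\ref{lem:ports}, no letter of trit $t - 1$ is present for the rest of
the pass, so the pass ends within $|\Sigma|$ steps.
By induction on $t$, every $M_v(t)$ is eventually transmitted, and, up to the
first output configuration, this happens by time $(|\Sigma| + 1)\, t$.
Each node enters an output state upon transmitting some $M_v(t)$ with
$t \leq T$, which proves Theorem~\ref{thm:sync}.

%======================================================================
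\section{Maximal Independent Set}
\label{sec:mis}
%======================================================================
A set of nodes is an MIS if no two of its members are adjacent and every other
node has a neighbor in it.
By Theorem~\ref{thm:sync}, it is enough to find a synchronous automaton that
computes an MIS in $O(\log^2 n)$ rounds.

\paragraph{Outline of the Key Technical Ideas.}
Each node walks through an infinite table, moving one column to the right on
heads and to the start of the next row on tails.
A row plays the part of a tournament in \cite{ESW12}: a node wins when all its
remaining neighbors have left for a later row.
We show that only $O(\log n)$ rows and $O(\log n)$ columns are likely to be
used.
Since every round vacates one position for good, the run-time is at most the
size of this part of the table.

\paragraph{The Protocol.}
We first describe the protocol with unbounded counters.
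A node is either in one of the output states $\Win$ (in the MIS) and $\Lose$
(not in the MIS), or it is \emph{active} and occupies a \emph{position}
$(i, j) \in \Z_{\geq 0}^2$, with \emph{row} $i$ and \emph{column} $j$.
Positions are compared lexicographically, and an active node is \emph{behind}
another if its position is smaller.
All nodes start at $(0, 0)$.
In each round, a node at $(i, j)$ follows the first rule that applies, judging
by the states at the beginning of the round.
\begin{itemize} \itemsep0pt
\item[\textbf{(R1)}] If some neighbor is in $\Win$, move to $\Lose$.
\item[\textbf{(R2)}] If no neighbor is active in a row $\leq i$, move to $\Win$
(the node \emph{wins in row $i$}).
\item[\textbf{(R3)}] If some active neighbor is behind, stay.
\item[\textbf{(R4)}] Toss a fair coin and \emph{advance}, to $(i, j+1)$ on
heads and to $(i+1, 0)$ on tails.
\end{itemize}
Three facts can be read off the rules.
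The third holds because (R3) never applies to a node at the smallest occupied
position.

\begin{observation} \label{obs:rules}
The following hold in every round.
\begin{itemize} \itemsep0pt
\item[\textup{(O1)}] If $v$ wins in row $i$, then each of its neighbors is in
$\Lose$ or is active in a row $> i$.
\item[\textup{(O2)}] If $v$ advances from $(i, j)$, then no neighbor is in
$\Win$ or behind $v$, and some neighbor is at a position $(i, j')$ with
$j' \geq j$.
\item[\textup{(O3)}] The smallest occupied position is vacated and is never
occupied again.
\end{itemize}
\end{observation}

By (O1), a node cannot win after a neighbor has won.
Nor can two neighbors win in the same round, since each would be in a later row
than the other.
Every node in $\Lose$ has a neighbor in $\Win$, so every output configuration
is an MIS.

\begin{lemma} \label{lem:finite}
The protocol is implemented by a synchronous automaton with state set
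$\Z_3^2 \cup \{\Win, \Lose\}$.
\end{lemma}
\begin{proof}
Suppose that $v$ is at $(i, j)$ and that its neighbor $u$ is behind it.
Since $u$ was not behind when $v$ last advanced, the position of $u$ is at
least the previous position of $v$.
So $u$ is at $(i, j-1)$ if $j > 0$, and in row $i - 1$ if $j = 0$.
Hence the rows of active neighbors differ by at most $1$, and when the rows
agree, the columns differ by at most $1$.
All comparisons in the rules can therefore be made from the positions modulo
$3$.
\end{proof}

\paragraph{Geometric Ranks.}
Toss in advance one coin for every node and position, to be used if the node
advances from that position.
The \emph{rank} $X_v(i)$ is the least $j$ for which the coin of $v$ at $(i, j)$
shows tails.
The ranks are independent and satisfy $\Prob(X_v(i) \geq j) = 2^{-j}$ for
$j \geq 0$; we ignore the null event that one of them is infinite.
In row $i$, node $v$ only visits columns $j \leq X_v(i)$, and it can enter row
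$i + 1$ only from column $X_v(i)$.

\paragraph{The Virtual Graph $G_i$.}
Let $V_i$ be the set of nodes $v$ such that neither $v$ nor any neighbor of $v$
ever wins in a row $< i$.
Let $G_i = (V_i, E_i)$ be the subgraph induced by $V_i$, and put
$N_i(v) = N(v) \cap V_i$.
Different nodes may pass through row $i$ at very different times.
The next lemma shows that the row still acts as a fair competition on $G_i$.

\begin{lemma} \label{lem:row}
For every $i \geq 0$:
\begin{itemize} \itemsep0pt
\item[\textup{(a)}] The set $V_i$ is determined by the coins of the rows $< i$.
\item[\textup{(b)}] Every node that reaches a position larger than $(i, 0)$
belongs to $V_i$.
\item[\textup{(c)}] If $u \in V_i$, $X_u(i) > 0$, and $X_u(i) > X_w(i)$ for all
$w \in N_i(u)$, then $u$ wins in row $i$.
\end{itemize}
\end{lemma}
\begin{proof}
(a)
As $V_0 = V$, assume that $i > 0$.
Consider a node $v$ that is active in a row $< i$ and a neighbor that has
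already entered row $i$.
By (O1), this neighbor has not won.
It is thus in $\Lose$ or active in a later row than $v$, and in both cases the
rules of $v$ ignore it.
By induction on the rounds, sending every node to $\Lose$ at the moment it
enters row $i$ changes nothing in the rows $< i$.
The modified process has the same winners in these rows, and it reads no other
coins.

(b)
Such a node has advanced from $(i, 0)$, so it does not win in a row $< i$.
By (O2), at that moment none of its neighbors had won and none was active in a
row $< i$.
So none of them ever wins in such a row.

(c)
Only finitely many positions in rows $\leq i$ are ever occupied, so by (O3),
there is a round in which $u$ stops being active in these rows.
It does not move to $\Lose$ in that round: by (O1), a neighbor in $\Win$ would
have won in a row $< i$, whereas $u \in V_i$.
Suppose that it enters row $i + 1$.
Then it advances from $(i, X_u(i))$, and (O2) gives a neighbor $w$ at $(i, j')$
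with $j' \geq X_u(i) > 0$.
Thus $X_w(i) \geq X_u(i)$, and $w \in V_i$ by (b), contrary to the assumption.
So $u$ wins in a row $\leq i$, and this row is $i$ because $u \in V_i$.
\end{proof}

\begin{lemma} \label{lem:edges}
For every $i \geq 0$, we have $\Ex[|E_{i+1}|] \leq \frac{3}{4}\, \Ex[|E_i|]$.
\end{lemma}

Before proving Lemma~\ref{lem:edges}, we use it to bound the number $T$ of
rounds until no node is active.
Fix $k \geq 1$, and suppose that $E_k = \emptyset$ and that all ranks in the
rows $< k$ are smaller than $k$.
No node advances from a position larger than $(k, 0)$, for by (O2) and
Lemma~\ref{lem:row}(b), this node and one of its neighbors would both lie in
$V_k$.
So the only positions that can be occupied are the $k^2$ pairs $(i, j)$ with
$i, j < k$, together with $(k, 0)$, $(k, 1)$, and $(k+1, 0)$.
By (O3), $T \leq k^2 + 3$.
Markov's inequality and a union bound now give
\begin{equation} \label{eq:tail}
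\Prob(T > k^2 + 3)
\ \leq\ \Ex[|E_k|] + n k\, 2^{-k}
\ \leq\ 2 n^2 (3/4)^k .
\end{equation}
With $k_0 = \lceil \log_{4/3}(2n^2) \rceil$, this says that
$\Prob(T > (k_0 + r)^2 + 3) \leq (3/4)^r$ for every integer $r \geq 0$.
Hence $T$ is finite with probability $1$, and $T = O(\log^2 n)$ in expectation
and with high probability.

\paragraph{Counting Removed Edges.}
It remains to prove Lemma~\ref{lem:edges}, for which we use the argument of
\cite{MRSZ11} (see also \cite{IL25}).
Condition on the coins of the rows $< i$.
By Lemma~\ref{lem:row}(a), this fixes $G_i$, while the ranks $X_v = X_v(i)$
remain independent and geometric.
Write $d(v) = |N_i(v)|$.

For an ordered pair $(u, v)$ of neighbors in $G_i$, let $Y$ be the largest rank
in $(N_i(u) \cup N_i(v)) \setminus \{u\}$, a set that contains $v$, and let
$A(u, v)$ be the event $X_u > Y$.
Then
\[
\Prob(A(u, v))
\ =\ \tfrac{1}{2}\, \Prob(X_u \geq Y)
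\ \geq\ \frac{1}{2\,(d(u) + d(v))} .
\]
The equality holds because $X_u$ is independent of $Y$ and
$\Prob(X_u > y) = \frac{1}{2} \Prob(X_u \geq y)$ for every integer $y \geq 0$.
The inequality holds because the at most $d(u) + d(v)$ nodes of
$N_i(u) \cup N_i(v)$ are equally likely to attain the largest rank among them.

If $A(u, v)$ occurs, then $u$ wins in row $i$ by Lemma~\ref{lem:row}(c), and so
$v \notin V_{i+1}$.
For a fixed $v$ these events are disjoint, since $A(u, v)$ makes $u$ the unique
node of largest rank in $N_i(v)$.
Removing $v$ removes its $d(v)$ edges, and each edge is counted at most twice
in this way.
Therefore
\[
\Ex\bigl[|E_i| - |E_{i+1}|\bigr]
\ \geq\ \frac{1}{2} \sum_{v \in V_i} \sum_{u \in N_i(v)}
\frac{d(v)}{2\,(d(u) + d(v))}
\ =\ \frac{1}{4} \sum_{\{u, v\} \in E_i} \frac{d(u) + d(v)}{d(u) + d(v)}
\ =\ \frac{|E_i|}{4} .
\]
Averaging over the coins of the rows $< i$ proves Lemma~\ref{lem:edges}, and
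with it inequality~\eqref{eq:tail}.
Applying Theorem~\ref{thm:sync} to the automaton of Lemma~\ref{lem:finite}
yields the theorem of \cite{ESW12}.

\begin{theorem} \label{thm:main}
The MIS problem has a correct nFSM protocol with the following guarantee.
On every graph with $n \geq 2$ nodes and under every adversarial policy, its
run-time is $O(\log^2 n)$ in expectation and, for every constant $c > 0$, with
probability at least $1 - n^{-c}$.
\end{theorem}

%======================================================================
\end{document}
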